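\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rdn}{(\R^d)^N}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wconv}{\rightharpoonup}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[2][]{\lVert #2\rVert_{#1}}

\title[A short proof of the smoothing theorem]{A short proof of the smoothing theorem in multi-marginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
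The smoothing operator of Bindini and De Pascale approximates a multi-marginal transport plan by plans with the same marginals. Bindini proved that, when the $p$-th roots of the marginals lie in $W^{1,p}$, the $p$-th root of the smoothed plan also lies in $W^{1,p}$ and depends continuously on the data. We give a short proof, which takes limits in the kernel of the operator before integrating it and needs no pointwise estimate of that kernel. The same method gives the energy bounds and the strong convergence for regular plans, the latter including $p=1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\rho_1,\dotsc,\rho_N$ be probability measures on $\R^d$, and let $\Pi(\rho_1,\dotsc,\rho_N)$ be the set of transport plans between them, that is, of probabilities on $\Rdn$ having these marginals. Multi-marginal Optimal Transport is the minimization of a cost $\int c\de\mu$ over this set. Minimizers are often singular, whereas in Density Functional Theory one needs competitors of finite kinetic energy. The relevant class is the following, with $p=2$ in the physical case.

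\begin{mydef}
Fix $1\le p<\infty$. A probability on $\R^m$ is \emph{regular} if it has a density $u$ with $u^{1/p}\in W^{1,p}(\R^m)$. Regular probabilities form the space $\prob^{1,p}(\R^m)$, on which distance and energy are given by
\[
d^{1,p}(u,v)=\norm[W^{1,p}]{u^{1/p}-v^{1/p}},\qquad \En(u)=\norm[p]{\nabla u^{1/p}}^p .
\]
\end{mydef}

Convolution makes a plan regular, but it changes the marginals. This leads to the

\medskip
\noindent\textbf{Problem.} \emph{Approximate a plan with regular marginals by regular plans with exactly those marginals, in a way which is stable when the plan and the marginals vary.}
\medskip

For $p=2$, approximating plans were constructed by Cotar, Friesecke and Kl\"uppelberg \cite{CFK13,CFK18}, and in a different way by Bindini and De Pascale \cite{BD17}, whose operator $\Theta^\eps$ was extended to mixed states by Lewin \cite{Lew}. Bindini \cite{B} solved the problem for every $p$: he showed that $\Theta^\eps$ preserves marginals, produces regular plans, approximates the identity, and is continuous in the plan with values in $\prob^{1,p}$ (Theorem~\ref{main} below). He also proved energy estimates and, for regular plans and $p>1$, convergence in $d^{1,p}$ as $\eps\to0$. The two continuity results are used in \cite{BD19} to answer in part a question of Lieb \cite{Lieb}.

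Our purpose is to give a simpler proof of these results. The density of $\Theta^\eps[\mu]$ has the form $\int P(X,Y)\de Y$. In \cite[Section~8]{B}, continuity in $\mu$ is obtained by passing to the limit under this integral, and under the one for its gradient, at each fixed $X$. That requires a uniform majorant of $P$, which is built from an $N$-fold H\"older inequality, a Gaussian lower bound for the denominators of $P$, and tightness. A second domination then turns pointwise convergence into Sobolev convergence.

We take the limit in $(X,Y)$ jointly and integrate last. The function $P^{1/p}$ is an explicit product, so its pointwise convergence and that of its $X$-gradient are evident. Their $L^p$ norms are known \emph{exactly}, so Fatou's lemma makes the convergence strong. The final integration in $Y$ is a continuous operation. After a change of variables, the same three steps give the strong convergence as $\eps\to0$. Uniform convexity plays no role there, so the case $p=1$ is included.

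The two lemmas we use are classical in substance, and both are proved below. Lemma~\ref{riesz} is a form of the Riesz--Scheff\'e theorem, with the proof by Fatou's lemma found in \cite{Nov}. Lemma~\ref{marginal} combines the Hoffmann-Ostenhof inequality \cite{HO} with the continuity argument of Brezis in \cite[Appendix]{Lieb}; see \cite[Section~3]{B} for marginals of regular plans and \cite{AK} for Banach-valued functions. For $p=2$, the energy is computed before the integration in $Y$ in \cite{Lew}. The change of variables and the use of Clarkson's inequalities in Theorem~\ref{energy2} come from \cite{B}. Our contribution is to run the two continuity proofs on the kernel. Statement numbers in \cite{B} refer to its arXiv version.

\section{Notation and a preliminary result}

A measure and its Lebesgue density are denoted by the same letter, and $\wconv$ is convergence in duality with $C_b$. As in \cite{B}, $\abs{v}$ is the $\ell^p$ norm of a vector $v$, so that $\norm[p]{\nabla f}^p=\sum_i\norm[p]{\partial_i f}^p$. Points of $\Rdn$ are written $X=(x_1,\dotsc,x_N)$, and similarly $Y$ and $Z$.

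We use the chain rule for Sobolev functions, and the fact that $\nabla f=0$ a.e.\ on $\{f=0\}$. We also use that a sequence converging in $L^p$ has a subsequence which converges a.e.\ and is dominated by an $L^p$ function \cite[Theorem~4.9]{Bre}. In convergence proofs we pass to subsequences freely, since the limit is always identified in advance.

\begin{lemma}\label{riesz}
Let $v_n,v\in L^p$ be scalar or vector valued. If $v_n\to v$ a.e.\ on $\{v\ne0\}$ and $\limsup_n\norm[p]{v_n}\le\norm[p]{v}$, then $v_n\to v$ in $L^p$.
\end{lemma}

\begin{proof}
The functions $2^p(\abs{v_n}^p+\abs{v}^p)-\abs{v_n-v}^p$ are non-negative. Their lower limit is at least $2^{p+1}\abs{v}^p$ a.e., trivially so where $v=0$. By Fatou's lemma,
\[
2^{p+1}\norm[p]{v}^p\le 2^{p+1}\norm[p]{v}^p-\limsup_n\norm[p]{v_n-v}^p.\qedhere
\]
\end{proof}

\section{Regularity of marginals}

For $F\in L^p(\R^m\times\R^l)$ put
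\[
[F](X)=\Big(\int\abs{F(X,Y)}^p\de Y\Big)^{1/p}.
\]
Then $\norm[p]{[F]}=\norm[p]{F}$, and if $F$ is the $p$-th root of a density then $[F]$ is the $p$-th root of its $X$-marginal. Let $\W$ be the set of non-negative $F\in L^p$ with $\nabla_XF\in L^p$, with the topology of $L^p$ convergence of $F$ and $\nabla_XF$. No regularity in $Y$ is required.

\begin{lemma}\label{marginal}
The map $F\mapsto[F]$ is continuous from $\W$ to $W^{1,p}(\R^m)$, and $\norm[p]{\nabla[F]}\le\norm[p]{\nabla_XF}$.
\end{lemma}

\begin{proof}
Let $\partial$ be one of the partial derivatives in $X$. By the chain rule and Fubini's theorem, $u=\int F^p\de Y$ has weak derivative $\partial u=p\int F^{p-1}\partial F\de Y$. H\"older's inequality gives $\abs{\partial u}\le p[F]^{p-1}[\partial F]$, and therefore $\abs{\partial(u+t)^{1/p}}\le[\partial F]$ for all $t>0$. Letting $t\to0$ by dominated convergence, we find that $[F]\in W^{1,p}$, with
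\begin{equation}\label{derivative}
\abs{\partial[F]}\le[\partial F],\qquad
\partial[F]=[F]^{1-p}\int F^{p-1}\partial F\de Y\quad\text{on }\{[F]>0\}.
\end{equation}
This proves the inequality. Note also that $[\partial F]=0$ a.e.\ on $\{[F]=0\}$, because $\partial F=0$ a.e.\ on $\{F=0\}$.

Now let $F_n\to F$ in $\W$. Then $[F_n]\to[F]$ in $L^p$, since $\abs{[F_n]-[F]}\le[F_n-F]$. Along a subsequence, $F_n$ and $\partial F_n$ converge a.e.\ and are dominated by some $H\in L^p$. For a.e.\ $X$, dominated convergence in $Y$ shows that $[F_n]$, $[\partial F_n]$ and $\int F_n^{p-1}\partial F_n\de Y$ tend to the corresponding quantities for $F$. Hence $\partial[F_n]\to\partial[F]$ a.e.: on $\{[F]>0\}$ by the formula in \eqref{derivative}, and on $\{[F]=0\}$ because there $\abs{\partial[F_n]}\le[\partial F_n]\to0$. As $\abs{\partial[F_n]}\le[H]\in L^p$, the convergence holds in $L^p$.
\end{proof}

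Taking $F=\mu^{1/p}$, we see in particular that a regular plan has regular marginals.

\section{Definition of the smoothing operator}

For $\eps>0$, let $\eta=\eta^\eps$ be the centred Gaussian density on $\R^d$ with covariance $\eps I$, and let $\lambda(Z)=\prod_k\eta(z_k)$. Given $\mu\in\prob(\Rdn)$ with marginals $\rho_1,\dotsc,\rho_N$, set
\[
\Lambda=\mu*\lambda,\qquad \sigma_k=\rho_k*\eta .
\]
These are smooth, strictly positive probability densities, and $\sigma_k$ is the $k$-th marginal of $\Lambda$. Following \cite{BD17,B}, define $\Theta^\eps[\mu]$ as the $X$-marginal of the measure
\[
\mathrm{d}P(X,Y)=\Lambda(Y)\prod_{k=1}^N\frac{\eta(y_k-x_k)}{\sigma_k(y_k)}\de\rho_k(x_k)\de y_k .
\]

\begin{thm}[Bindini {\cite[Section~5]{B}}]\label{main}
Let $1\le p<\infty$ and $\mu\in\Pi(\rho_1,\dotsc,\rho_N)$.
\begin{enumerate}[A.]
\item For all $\eps>0$, $\Theta^\eps[\mu]\in\Pi(\rho_1,\dotsc,\rho_N)$.
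\item If $\rho_1,\dotsc,\rho_N$ are regular, then $\Theta^\eps[\mu]$ is regular for all $\eps>0$.
\item $\Theta^\eps[\mu]\wconv\mu$ as $\eps\to0$.
\item Let $\mu_n\in\Pi(\rho_{1,n},\dotsc,\rho_{N,n})$ satisfy $\mu_n\wconv\mu$. Suppose that all the $\rho_{j,n}$ and $\rho_j$ are regular, and that $d^{1,p}(\rho_{j,n},\rho_j)\to0$ for each $j$. Then, for all $\eps>0$,
\[
d^{1,p}\big(\Theta^\eps[\mu_n],\Theta^\eps[\mu]\big)\to0 .
\]
\end{enumerate}
\end{thm}

Properties B, C and D are proved at the beginning of Sections \ref{s-reg}, \ref{s-eps} and \ref{s-mu} respectively. All of them rest on one factorization. For each $j$ we write $\mathrm{d}P=\mathrm{d}\beta_j(x_j,y_j)\de K_j$, where
\begin{align*}
\mathrm{d}\beta_j(x,y)&=\eta(y-x)\de\rho_j(x)\de y,\\
\mathrm{d}K_j&=\frac{\Lambda(Y)}{\sigma_j(y_j)}\prod_{k\ne j}\frac{\eta(y_k-x_k)}{\sigma_k(y_k)}\de\rho_k(x_k)\de y_k .
\end{align*}
Thus $K_j$ is a measure in the variables $(x_k,y_k)_{k\ne j}$, which depends on $y_j$ but not on $x_j$.

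\begin{lemma}[Property A]\label{factor}
For every $y_j$, the measure $K_j$ has mass one. Under $P$, the pair $(x_j,y_j)$ has law $\beta_j$, the variable $x_j$ has law $\rho_j$, and $Y$ has law $\Lambda$.
\end{lemma}

\begin{proof}
Each factor $\eta(y_k-x_k)/\sigma_k(y_k)$ has integral one with respect to $\mathrm{d}\rho_k(x_k)$. So $Y$ has law $\Lambda$, and integrating $K_j$ in the $x_k$, $k\ne j$, leaves $\Lambda(Y)/\sigma_j(y_j)$. The integral of this in the $y_k$, $k\neq j$, is one. Hence $(x_j,y_j)$ has law $\beta_j$, whose first marginal is $\rho_j$.
\end{proof}

\section{Regularity of $\Theta$}\label{s-reg}

In this section the marginals are regular, so $P$ and $K_j$ have densities. Put $f_j=\rho_j^{1/p}$, $g=\eta^{1/p}$ and $a_j(x,y)=f_j(x)g(y-x)$.

\begin{proof}[Proof of Property B]
The function $a_j$ belongs to $W^{1,p}(\R^{2d})$, with
\begin{equation}\label{grad-a}
\nabla_xa_j=\nabla f_j(x)\,g(y-x)-f_j(x)\,\nabla g(y-x).
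\end{equation}
Let $F=P^{1/p}$. Since $K_j$ does not depend on $x_j$,
\begin{equation}\label{product}
F=a_j(x_j,y_j)\,K_j^{1/p},\qquad \nabla_{x_j}F=\nabla_xa_j(x_j,y_j)\,K_j^{1/p}.
\end{equation}
Since $K_j$ has mass one,
\begin{equation}\label{norms}
\norm[p]{F}=1,\qquad \norm[p]{\nabla_{x_j}F}=\norm[p]{\nabla_xa_j}.
\end{equation}
Thus $F\in\W$, and $\Theta^\eps[\mu]^{1/p}=[F]$ belongs to $W^{1,p}$ by Lemma~\ref{marginal}.
\end{proof}

\subsection{Energy estimates}
The next two theorems contain \cite[Theorems 6.3 and 6.4]{B}. They are not needed for Theorem~\ref{main}.

\begin{thm}\label{energy1}
If the marginals of $\mu$ are regular, then, with $c(d,p)=\En(\eta^1)^{1/p}$,
\[
\En(\Theta^\eps[\mu])\le\sum_{j=1}^N\Big(\En(\rho_j)^{1/p}+\frac{c(d,p)}{\sqrt\eps}\Big)^p .
\]
For $p=2$ one has $\En(\Theta^\eps[\mu])\le\sum_j\En(\rho_j)+\frac{Nd}{4\eps}$.
\end{thm}

\begin{proof}
Lemma~\ref{marginal} and \eqref{norms} give $\En(\Theta^\eps[\mu])\le\sum_j\norm[p]{\nabla_xa_j}^p$. The two terms in \eqref{grad-a} have norms $\En(\rho_j)^{1/p}$ and $c(d,p)/\sqrt\eps$. For $p=2$ they are orthogonal, because $\int g\nabla g=0$, and $c(d,2)^2=d/4$.
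\end{proof}

For a regular plan there is a bound which stays finite as $\eps\to0$. If a density $u$ is regular, or smooth and positive, let $s_u=\nabla u/(pu)$ on $\{u>0\}$ and $s_u=0$ elsewhere, so that $\nabla u^{1/p}=s_u\,u^{1/p}$. For regular $u$ and a Gaussian density $\kappa$, the equality $\nabla(u*\kappa)=(\nabla u)*\kappa$ is the well-known identity (cf.\ \cite{Bla})
\begin{equation}\label{score}
s_{u*\kappa}(y)=\mathbb{E}[s_u(x)\mid y]\quad\text{under the probability }u(x)\kappa(y-x)\de x\de y .
\end{equation}
Conditional expectation contracts the $L^p$ norm of each component. Hence $\sigma_j$ is regular and, if $\mu$ is regular,
\begin{equation}\label{jensen}
\norm[p]{\nabla_{y_j}\Lambda^{1/p}}\le\norm[p]{\nabla_{x_j}\mu^{1/p}} .
\end{equation}
Finally, set
\[
\delta_j=\norm[L^p(\beta_j)]{s_{\rho_j}(x)-s_{\sigma_j}(y)},\qquad e_j=\En(\rho_j),\qquad \tilde e_j=\En(\sigma_j).
\]

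\begin{thm}\label{energy2}
If $\mu$ is regular, then $\delta_j\to0$ as $\eps\to0$, and
\begin{equation}\label{bound2}
\En(\Theta^\eps[\mu])\le\sum_{j=1}^N\Big(\norm[p]{\nabla_{y_j}\Lambda^{1/p}}+\delta_j\Big)^p .
\end{equation}
Moreover $\delta_j=(e_j-\tilde e_j)^{1/2}$ if $p=2$, and
\begin{equation}\label{delta}
\delta_j\le2^{\frac{p-1}{p}}\cdot
\begin{cases}
(e_j-\tilde e_j)^{\frac1p}&\text{if }p\ge2,\\[2pt]
\big((e_j+\tilde e_j)^{\frac1{p-1}}-(2\tilde e_j)^{\frac1{p-1}}\big)^{\frac{p-1}{p}}&\text{if }1<p<2.
\end{cases}
\end{equation}
\end{thm}

\begin{proof}
Substitute $Y=X+\sqrt\eps Z$, and let $\gamma$ be the standard Gaussian density on $\Rdn$. In the variables $(X,Z)$, the density of $P$ has $p$-th root
\begin{equation}\label{G}
G_\eps(X,Z)=\Big(\gamma(Z)\,\Lambda(Y)\prod_{k=1}^N\frac{\rho_k(x_k)}{\sigma_k(y_k)}\Big)^{1/p},
\end{equation}
and $[G_\eps]=\Theta^\eps[\mu]^{1/p}$. Writing $s^j_\Lambda$ for the $j$-th block of $s_\Lambda$, the product rule at fixed $Z$ gives
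\begin{equation}\label{grad-G}
\nabla_{x_j}G_\eps=G_\eps\cdot\big(s_\Lambda^j(Y)+s_{\rho_j}(x_j)-s_{\sigma_j}(y_j)\big).
\end{equation}
By Lemma~\ref{factor}, $Y$ has law $\Lambda$ and $(x_j,y_j)$ has law $\beta_j$, so
\begin{equation}\label{norm-G}
\norm[p]{\nabla_{x_j}G_\eps}\le\norm[p]{\nabla_{y_j}\Lambda^{1/p}}+\delta_j .
\end{equation}
Thus $G_\eps\in\W$, and Lemma~\ref{marginal} yields \eqref{bound2}.

To estimate $\delta_j$ we work in $L^p(\beta_j)$, with $U=s_{\rho_j}(x)$ and $V=s_{\sigma_j}(y)$. Then $\norm{U}^p=e_j$, $\norm{V}^p=\tilde e_j$, and $V=\mathbb{E}[U\mid y]$ by \eqref{score}. For any $h\in C_c^\infty(\R^d;\R^d)$ we have $V-h(y)=\mathbb{E}[U-h(y)\mid y]$, whence
\[
\delta_j\le2\norm{U-h(y)}\le2\norm[L^p(\rho_j)]{s_{\rho_j}-h}+2\norm{h(x)-h(y)}.
\]
The last term is $O(\sqrt\eps)$, and such $h$ are dense in $L^p(\rho_j)$. So $\delta_j\to0$.

The formula for $p=2$ is Pythagoras' theorem. For $p>1$ and $r=\max\{p,\frac p{p-1}\}$, Clarkson's inequalities \cite{Cla} read
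\[
\norm{\tfrac12(U-V)}^r+\norm{\tfrac12(U+V)}^r\le\big(\tfrac12\norm{U}^p+\tfrac12\norm{V}^p\big)^{r/p}.
\]
Since $\mathbb{E}[\frac12(U+V)\mid y]=V$, the second term on the left is at least $\norm{V}^r$. This gives \eqref{delta}.
\end{proof}

\begin{remark}
For $1<p<2$, the arXiv version of \cite[Theorem~6.4]{B} has $2\tilde e_j^{\,1/(p-1)}$ where \eqref{delta} has the larger term $(2\tilde e_j)^{1/(p-1)}$. That bound therefore follows from \eqref{delta}.
\end{remark}

\section{Continuity of $\Theta$ in $\eps$}\label{s-eps}

\begin{proof}[Proof of Property C]
It is enough to test against bounded $1$-Lipschitz functions $\psi$. We compare both measures with $\Lambda=\mu*\lambda$. By Lemma~\ref{factor},
\begin{align*}
\Big|\int\psi\de\Theta^\eps[\mu]-\int\psi\de\mu\Big|
&\le\int\abs{X-Y}\de P+\int\abs{Z}\,\lambda(Z)\de Z\\
&\le2N\int\abs{z}\,\eta^\eps(z)\de z=O(\sqrt\eps).\qedhere
\end{align*}
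\end{proof}

For regular plans the convergence is strong. The case $p>1$ is \cite[Theorem~7.6]{B}.

\begin{thm}\label{strong}
If $1\le p<\infty$ and $\mu$ is regular, then $d^{1,p}(\Theta^\eps[\mu],\mu)\to0$ as $\eps\to0$.
\end{thm}

\begin{proof}
Let $G_0(X,Z)=(\gamma(Z)\mu(X))^{1/p}$, so that $[G_0]=\mu^{1/p}$. By Lemma~\ref{marginal} it suffices to show that $G_\eps\to G_0$ in $\W$ along any sequence $\eps\to0$.

If $w_\eps\to w$ in $L^1$, continuity of translations gives $w_\eps(X+\sqrt\eps Z)\to w(X)$ in $L^1(\gamma(Z)\de X\de Z)$. We apply this to $\Lambda\to\mu$ and, in $\R^d$, to $\sigma_k\to\rho_k$, both of which converge in $W^{1,1}$. Along a subsequence, for a.e.\ $(X,Z)$,
\[
(\Lambda,\nabla\Lambda)(Y)\to(\mu,\nabla\mu)(X),\qquad(\sigma_k,\nabla\sigma_k)(y_k)\to(\rho_k,\nabla\rho_k)(x_k).
\]
For a.e.\ $X$ with $\mu(X)>0$, all the $\rho_k(x_k)$ are positive. Hence \eqref{G} and \eqref{grad-G} show that
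\[
G_\eps\to G_0,\qquad\nabla_{x_j}G_\eps\to G_0\,s_\mu^j=\nabla_{x_j}G_0\qquad\text{a.e.\ on }\{G_0>0\},
\]
and both limits vanish a.e.\ off this set. As for the norms, $\norm[p]{G_\eps}=1=\norm[p]{G_0}$, while \eqref{norm-G}, \eqref{jensen} and $\delta_j\to0$ give
\[
\limsup_{\eps\to0}\norm[p]{\nabla_{x_j}G_\eps}\le\norm[p]{\nabla_{x_j}\mu^{1/p}}=\norm[p]{\nabla_{x_j}G_0}.
\]
Lemma~\ref{riesz} concludes the proof.
\end{proof}

\begin{remark}
The bound \eqref{bound2} is asymptotically sharp: by Theorem~\ref{strong} and \eqref{jensen}, both of its sides tend to $\En(\mu)$. This remains true if $\delta_j$ is replaced by the right-hand side of \eqref{delta}, because $\abs{e_j^{1/p}-\tilde e_j^{\,1/p}}\le\delta_j\to0$.
\end{remark}

\section{Continuity of $\Theta$ in $\mu$}\label{s-mu}

\begin{proof}[Proof of Property D]
Fix $\eps$, and mark with an index $n$ the objects built from $\mu_n$. By hypothesis $f_{j,n}\to f_j$ in $W^{1,p}$. By \eqref{grad-a}, $a_{j,n}\to a_j$ and $\nabla_xa_{j,n}\to\nabla_xa_j$ in $L^p$, and we may assume that they also converge a.e. Since $\lambda$ and $\eta$ are bounded and continuous, $\mu_n\wconv\mu$ gives $\Lambda_n\to\Lambda$ and $\sigma_{k,n}\to\sigma_k>0$ at every point. Consequently
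\[
K_{j,n}=\frac{\Lambda_n(Y)}{\prod_k\sigma_{k,n}(y_k)}\prod_{k\ne j}a_{k,n}(x_k,y_k)^p\longrightarrow K_j\quad\text{a.e.}
\]
By \eqref{product}, $F_n\to F$ and $\nabla_{x_j}F_n\to\nabla_{x_j}F$ a.e. By \eqref{norms}, their $L^p$ norms converge too. Lemma~\ref{riesz} now gives $F_n\to F$ in $\W$, and Lemma~\ref{marginal} gives
\[
\Theta^\eps[\mu_n]^{1/p}=[F_n]\longrightarrow[F]=\Theta^\eps[\mu]^{1/p}\quad\text{in }W^{1,p}.\qedhere
\]
\end{proof}

\begin{remark}
The proofs of Properties A, B and D make no use of the Gaussian form of $\eta$. They apply unchanged to any bounded, continuous, strictly positive density $\eta\in\prob^{1,p}(\R^d)$.
\end{remark}

\end{document}
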